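# Learning Near-Optimal Variable Partitions from Queries under $p$-Norm Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting the inputs of a black-box function into groups that contribute additively turns one high-dimensional learning task into several smaller ones. Bogdanov and Wang (2020) showed how to find $k$ such groups among $n$ variables with error within a factor $O(kn^2)$ of the optimum, and left open whether a factor of this size is unavoidable. We settle the question for real-valued functions, every $p$-norm with $1<p<\infty$, and every fixed $k$. For any constant $\eta>0$, a partition with error at most $(1+\eta)\mathrm{OPT}+\varepsilon$ can be learned in time polynomial in $n$ and $1/\varepsilon$. We also show that taking $\eta=0$ is NP-hard for every finite $p\ne2$, already for two groups.

## 1 Introduction

Many functions of interest are close to a sum of parts that involve disjoint sets of inputs. Once these sets are known, each part can be estimated or optimized separately.

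Suppose, for example, that two robots share a task and that a simulator scores their joint action. If the score is nearly a sum of two terms, each depending on some of the controls, then two small controllers can be trained in place of a large one. The best split need not be known in advance, and no split is exact. The learner should therefore compete with the best split, whatever form its error takes.

For squared error and two groups, orthogonality turns this task into a minimum cut problem, which can be solved to any accuracy (Bogdanov and Wang, 2020). Other norms are natural when large errors should count for more, or for less. They have no such orthogonality, and the published guarantee for them deteriorates quadratically with the number of variables. *How close to the best partition can an efficient learner get?*

We prove three results.

1. For $1<p<\infty$ and fixed $k$, every constant approximation factor above one is achievable in polynomial time.
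2. For every finite $p\neq2$, the factor one is not achievable in time polynomial in $n$ and $1/\varepsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
3. For fixed $k$ and $\varepsilon$, error $\mathrm{OPT}+\varepsilon$ is achievable in time polynomial in $n$ for all $1\le p<\infty$.

## 2 Problem Statement

### 2.1 Background and Notation

Let $x=(x_1,\dots,x_n)$ have independent coordinates in a finite set $\Sigma$, and write $\|f\|_p=(\mathbb E|f(x)|^p)^{1/p}$. For $A\subseteq[n]$ with complement $\bar A$, define

$$E_Af=\mathbb E[f\mid x_{\bar A}],\qquad D_A=I-E_A,\qquad C_A=D_AD_{\bar A}.$$

Thus $E_A$ averages out the variables in $A$. We call $\|D_Af\|_p$ the *influence* of $A$ on $f$. The function $C_Af$ is the *interaction* between $A$ and the other variables. All these operators commute. In every $p$-norm, $E_A$ is a contraction and $D_A$ has norm at most two.

For $1<p<\infty$, we put

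$$q=\frac p{p-1},\qquad \rho=\max(p,q),\qquad J(z)=\operatorname{sign}(z)|z|^{p-1}.$$

### 2.2 Setting

The learner can sample $x$ and query an unknown function $F:\Sigma^n\to\mathbb R$ at any point.

**Definition 1 (Cost of a Partition).** Let $P=(S_1,\dots,S_k)$ partition $[n]$ into $k\ge2$ nonempty *blocks*. A function is *$P$-additive* if it has the form $\sum_bG_b(x_{S_b})$. We set

$$\operatorname{cost}(P)=\min_{G\ P\text{-additive}}\|F-G\|_p,\qquad \mathrm{OPT}=\min_P\operatorname{cost}(P).$$

A simple additive approximation is the sum of the single-block effects,

$$\Pi_PF=\sum_b\mathbb E[F\mid x_{S_b}]-(k-1)\mathbb EF.$$

The operator $\Pi_P$ fixes $P$-additive functions and has norm at most $2k-1$. Hence the residual $\nu=F-\Pi_PF$ satisfies

$$\|\nu\|_p\le2k\operatorname{cost}(P),\qquad \mathbb E[\nu\mid x_{S_b}]=0\quad\text{for all }b.\tag{1}$$

We also compare the joint effect of disjoint sets $X_1,\dots,X_a$ with the sum of their separate effects. Since $C_Xf=D_Xf-(\mathbb E[f\mid x_X]-\mathbb Ef)$, telescoping gives

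$$D_{X_1\cup\dots\cup X_a}f-\sum_j\big(\mathbb E[f\mid x_{X_j}]-\mathbb Ef\big)=\sum_jE_{X_1\cup\dots\cup X_{j-1}}C_{X_j}f.\tag{2}$$

## 3 Related Work

The closest work is that of Bogdanov and Wang (2020), who introduced the problem. For general $p$, they obtain cost $O(kn^2)(\mathrm{OPT}+\varepsilon)$ by scoring pairs of variables. For $p=2$, they express the squared cost as a hypergraph cut. This gives $\mathrm{OPT}+\varepsilon$ for $k=2$ and a factor $\sqrt{2-2/k}$ for fixed $k$. To our knowledge, these are the best published guarantees. Minimum $k$-cuts of explicit hypergraphs can be found in polynomial time for fixed $k$ (Chandrasekaran and Chekuri, 2020), so we regard $p\ne2$ as the main content of our results.

Bogdanov and Wang also prove NP-hardness for the Hamming metric over $\mathbb Z_2$. That hardness comes from evaluating a given partition. Under a $p$-norm, evaluation is a convex problem, and our hardness comes from choosing the partition.

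In property testing, David et al. (2017) and Dinur and Golubev (2019) test for direct sums, and Bogdanov and Prakriya (2021) test whether an additive partition exists. These tests distinguish exactly additive functions from distant ones. They do not compete with a best partition of positive cost.

Several of our ingredients are known. The operator $\Pi_P$ is the first-order projection of Hoeffding (1948). Under additivity, a single-block contrast cancels all other components, and these contrasts sum to the joint effect. Dinur and Golubev (2019) use this for testing, and Kekić et al. (2025) use it to identify joint interventional effects. Identity (2) records the error in this relation, which we use to observe part of an unknown residual. Contracting a safe pair is a standard step in minimum cut algorithms (Nagamochi and Ibaraki, 1992). We also use functional gradient descent (Friedman, 2001), the relaxation method (Motzkin and Schoenberg, 1954), a martingale bound of the kind studied by Pisier (1975), and potential arguments as in weak regularity (Frieze and Kannan, 1999).

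## 4 Hardness of Exact Learning

We first show that the guarantee known for $p=2$ extends to no other finite $p$.

**Theorem 1 (Hardness).** *Fix $1\le p<\infty$ with $p\ne2$, and let $k=2$. Suppose that, whenever $|F|\le1$, a randomized algorithm finds a partition of cost at most $\mathrm{OPT}+\varepsilon$ with probability $2/3$ in time $\operatorname{poly}(n,1/\varepsilon)$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* We reduce from 2-coloring a hypergraph with edges of size at most three, which is NP-hard (Lovász, 1973).

The $n$ variables correspond to the vertices and two extra elements $a,b$. A *requirement* $(i,N)$ asks that some member of $N$ lie in the same block as $i$. We impose $(v,\{a,b\})$ for every vertex $v$, and both $(a,e)$ and $(b,e)$ for every edge $e$. A bipartition meets all requirements exactly when it separates $a$ from $b$ and leaves no edge monochromatic. Number the requirements $1,\dots,Q$.

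Let $x_j=(\xi_j,u_j,l_j)$ have independent components. The signs $\xi_j,u_j$ are uniform. The label $l_j$ is $0$ with probability $1-1/n$ and is otherwise uniform on $[Q]$. For requirement $r=(i,N)$, let $W_r$ be the event that

- $l_j=r$ on $N\cup\{i\}$ and $l_j=0$ elsewhere, and
- the signs $u_j$ for $j\in N$ share a common value $u_N$.

These events are disjoint, and each has probability at least $\pi=(nQ)^{-4}/16$. Let $W$ be their union. For a small $\theta>0$, put $f=\theta u_iu_N$ on $W_r$ and $f=0$ off $W$. Define

$$F=f+\chi\prod_j\xi_j,\qquad \chi=\begin{cases}1_W&\text{if }p>2,\\1-1_W&\text{if }p<2.\end{cases}$$

The function $F$ is invariant under flipping an even number of the $\xi_j$. Averaging an additive $G$ over these flips does not increase its error. It also removes all dependence on $\xi$, because both blocks are proper subsets. Therefore

$$\operatorname{cost}(P)^p=\mathbb E\chi+\min_G\mathbb E\,\varphi_\chi(f-G),$$

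where $G$ ranges over $P$-additive functions that ignore $\xi$, and

$$\varphi_0(z)=|z|^p,\qquad \varphi_1(z)=\tfrac12\big(|1+z|^p+|1-z|^p\big)-1\ge0.$$

The power mean inequality gives $\varphi_1(z)\ge z^2$ for $p>2$ and $\varphi_1(z)\le z^2$ for $p<2$. Write $p_-=\min(p,2)$ and $p_+=\max(p,2)$. In both cases, $\varphi_\chi(z)\ge|z|^{p_-}$ on $W$ and $\varphi_\chi(z)\le|z|^{p_+}$ off $W$.

Suppose that $P$ meets each requirement $r=(i_r,N_r)$ through some $j_r\in N_r$. Then $G=\theta\sum_r1[l_{i_r}=r]\,u_{i_r}u_{j_r}$ is $P$-additive, equals $f$ on $W$, and is bounded by $n\theta$. So $\operatorname{cost}(P)^p\le\mathbb E\chi+(n\theta)^{p_+}$.

Suppose instead that $P$ violates $r=(i,N)$. Then $\mathbb E[Gu_iu_N\mid W_r]=0$ for every $P$-additive $G$, which gives $\mathbb E[|f-G|\mid W_r]\ge\theta$. So $\operatorname{cost}(P)^p\ge\mathbb E\chi+\pi\theta^{p_-}$.

Since $p_+>p_-$, an inverse polynomial $\theta$ satisfies $(n\theta)^{p_+}\le\pi\theta^{p_-}/2$. The two kinds of partitions then differ in cost by an inverse polynomial. Running the algorithm on $F/2$ finds a proper coloring whenever one exists. ∎

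Even to approach the optimum, it is not enough to minimize the error of $\Pi_PF$.

**Example 1.** Let $x$ be uniform on $\mathbb Z_6^n$, let $2\le|S|<n$, and put

$$F(x)=(-1)^{\sum_{i\in S}x_i}\;h\Big(\sum_{i\notin S}x_i\bmod3\Big),\qquad h=\big(1,-\tfrac12,-\tfrac12\big).$$

Then $\Pi_PF=0$ for every bipartition $P$. Now let $p>1$ with $p\ne2$. If $P$ splits $S$, then $J(F)$ has conditional mean zero given either block, so $\operatorname{cost}(P)=\|F\|_p$. In contrast, $(S,\bar S)$ has cost at most $\min_c\|h-c\|_p$. This is smaller by a constant factor, because $\mathbb EJ(h)\ne0$.

## 5 Assumptions

Our positive results use two assumptions.

**Assumption 1 (Bounded Range).** The function satisfies $|F|\le1$.

**Assumption 2 (Fixed Number of Blocks).** The number $k$ is a constant.

Theorem 2 below also holds under the moment condition $\|F\|_{2p}\le1$ of Bogdanov and Wang (2020). Truncating such a function at $1/\varepsilon$ changes every cost by at most $\varepsilon$, and rescaling changes the required accuracy only polynomially. Regarding Assumption 2, the same authors show that approximation for unbounded $k$ is hard under the exponential time hypothesis, even for $p=2$.

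We assume nothing about the form of the additive components or of the residual.

## 6 Theoretical Results

### 6.1 An Approximation Scheme

**Theorem 2 (Near-Optimal Learning).** *Fix $1<p<\infty$ and $\eta>0$. Under the assumptions of Section 5, there is a randomized algorithm that runs in time $\operatorname{poly}(n,1/\varepsilon)$ and, with probability at least $0.99$, returns a $k$-partition $\hat P$ with*

$$\operatorname{cost}(\hat P)\le(1+\eta)\,\mathrm{OPT}+\varepsilon.$$

*Proof sketch.* Let $P$ be optimal, scale its cost to be at most one, and write $F=F_0+\nu$ with $F_0=\Pi_PF$. A constant number of gradient steps turns $F_0$ into a nearly optimal additive approximation $G$. The algorithm knows none of these functions.

It maintains clusters of variables, each contained in a block of $P$. Each step merges two clusters or assigns a cluster to its block. Occasionally the algorithm needs a hint. Apart from at most $k-1$ exceptions, every hint decreases a bounded potential. Thus constantly many hints suffice, and all sequences of hints can be tried.

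There are three cases.

1. If a cluster interacts with the assigned part of a block, it belongs to that block.
2. If every unassigned cluster interacts with the other unassigned clusters, we find two that share a block. For every pair, we maintain a fractional cut that separates it. A tree built from these cuts always exposes a violated convex constraint that all true blocks satisfy. A pair whose cut is corrected too often must lie in one block.
3. Otherwise some cluster has almost no interaction in $F_0$. It may still matter for $G$, as in Example 1. Identity (2) reveals the part of $\nu$ that depends on such clusters. We test nonlinear features of this part, with one family of tests for each gradient step. Either a test indicates the cluster's block, or the cluster has almost no interaction in $G$.

The process recovers $P$ exactly or finds $k-1$ clusters of the last kind. These clusters and the remaining variables then form a nearly optimal partition. Appendix A contains the full proof. ∎

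### 6.2 Additive Error and the 1-Norm

When $\varepsilon$ is a constant, the multiplicative loss disappears and absolute error is also covered.

**Corollary 1.** *Fix $1\le p<\infty$ and $\varepsilon>0$. Under the assumptions of Section 5, a partition of cost at most $\mathrm{OPT}+\varepsilon$ can be learned with probability at least $0.99$ in time $\operatorname{poly}(n)$.*

We prove this in Appendix B.

## 7 Discussion and Outlook

For two blocks and $1<p<\infty$, the achievable constant factors are now determined, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Every factor above one is achievable in time $\operatorname{poly}(n,1/\varepsilon)$. The factor one is achievable exactly when $p=2$.

Our algorithm is not practical, since the exponent of its running time grows very quickly with $k/\eta$. It is natural to ask whether the exponent can be made independent of $\eta$. For $p=1$, we prove only the additive guarantee of Corollary 1. We do not treat the Hamming metric over finite groups, where our convexity arguments do not apply.

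## A Proof of Theorem 2

### A.1 A Note on Estimation and Standard Facts

We take $\eta,\varepsilon<1$. Constants may depend on $p,k,\eta$, but never on $n,\varepsilon,\Sigma$ or $F$.

Every function handled by the algorithm is built from $F$ by a constant number of nested operations. These are linear combinations, averages $E_A$, and pointwise maps that are Hölder continuous on $[-M,M]$ with constant $\operatorname{poly}(M)$. All values are bounded by $\operatorname{poly}(1/\varepsilon)$. By Hoeffding's inequality and induction on the nesting, we can evaluate these functions and estimate their norms to any inverse polynomial accuracy in polynomial time, with exponentially small failure probability. We make polynomially many estimates, each with fresh samples, and assume from now on that all are accurate.

To *test a norm at level $a$*, we estimate it within $a/4$. The test *fires* if the estimate exceeds $3a/4$. If it fires, the norm is at least $a/2$. Otherwise the norm is at most $a$.

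We use two classical facts, valid on every measure space.

- **Clarkson's inequalities** (Clarkson, 1936). In $L_p$ and in $L_q$,
$$\Big\|\frac{u+v}2\Big\|^\rho+\Big\|\frac{u-v}2\Big\|^\rho\le\max(\|u\|,\|v\|)^\rho.$$
- **Continuity of Mazur maps** (Benyamini and Lindenstrauss, 2000, Chapter 9). The maps $J:L_p\to L_q$ and $J^{-1}:L_q\to L_p$ are uniformly continuous on each ball, with a modulus that depends only on $p$ and the radius.

For a function $f$ with values in $\ell_q$, we write $\|f\|_q=(\mathbb E\sum_c|f_c|^q)^{1/q}$. This is again an $L_q$ norm.

### A.2 Lemmas

The first lemma limits how often further averaging can change a function.

**Lemma 1.** *If $A_0\subseteq A_1\subseteq\cdots$, then in $L_p$ and in $L_q$,*

$$\sum_j\|E_{A_j}f-E_{A_{j+1}}f\|^\rho\le(2\|f\|)^\rho.$$

*Proof.* Put $g=E_{A_j}f$ and $g'=E_{A_{j+1}}f$. The contraction $E_{A_{j+1}}$ maps both $g$ and $(g+g')/2$ to $g'$. Clarkson's inequality therefore gives $\|g'\|^\rho+\|(g-g')/2\|^\rho\le\|g\|^\rho$. Sum over $j$. ∎

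Next we approximate the cost of a given partition $P$. For a step size $s$, define

$$r_0=F-\Pi_PF,\qquad r_{t+1}=r_t-s\sum_bJ^{-1}\big(\mathbb E[J(r_t)\mid x_{S_b}]\big).\tag{3}$$

Every $F-r_t$ is $P$-additive, so $\|r_t\|_p\ge\operatorname{cost}(P)$.

**Lemma 2.** *There are constants $0<s\le1/k$ and $T\ge1$ such that, for all $F$ and $P$,*

$$\min_{t\le T}\|r_t\|_p\le(1+\eta)\operatorname{cost}(P),\qquad \|r_t\|_p\le2^t\|r_0\|_p.$$

*Proof.* Write $r=r_t$, $m_b=\mathbb E[J(r)\mid x_{S_b}]$ and $u=\sum_bJ^{-1}(m_b)$. Conditional expectation is a contraction, so $\|u\|_p\le k\|r\|_p$. This gives the second bound.

If $\operatorname{cost}(P)=0$, then $r_0=0$. Otherwise scale $F$ so that $\operatorname{cost}(P)=1$, and let $r^*$ be an optimal residual. Suppose that $1+\eta<\|r\|_p\le2k$.

The function $H=r-r^*$ is $P$-additive and has norm at most $3k$. Hence $H=\sum_bH_b$, where $H_b=\mathbb E[H\mid x_{S_b}]-(1-1/k)\mathbb EH$ has norm at most $6k$. By convexity,

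$$\eta\le\frac{\|r\|_p^p-1}p\le\mathbb E[J(r)H]=\sum_b\mathbb E[m_bH_b]\le6k\sum_b\|m_b\|_q.$$

It follows that

$$\mathbb E[J(r)u]=\sum_b\|m_b\|_q^q\ge c:=\big(\eta/(6k^2)\big)^q.$$

By uniform continuity of $J$, a small enough constant $s$ ensures $\mathbb E[J(r-su)u]\ge c/2$. Convexity then gives $\|r-su\|_p^p\le\|r\|_p^p-psc/2$.

By (1), we start with $\|r_0\|_p\le2k$. The norm thus reaches $1+\eta$ or less within $T=\lceil2(2k)^p/(psc)\rceil$ steps. ∎

The next lemma bounds the influence of a set on a gradient step when only a part $Z$ of the residual is known.

**Lemma 3.** *For all $R,\beta>0$, there are $\tau>0$ and a map $\Phi:\mathbb R\to\ell_q$ with $\|\Phi(z)\|_{\ell_q}\le2^p|z|^{p-1}$ such that the following holds. Let $\|Z\|_p,\|y\|_p\le R$, let $X\subseteq S$, and let $A\subseteq\bar S$. If*

$$\|D_{A\cup X}\,y\|_p\le\tau\qquad\text{and}\qquad\|D_XE_A\Phi(Z)\|_q\le\tau,$$

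*then $\big\|D_XJ^{-1}\big(\mathbb E[J(Z+y)\mid x_S]\big)\big\|_p\le\beta$.*

*Proof.* Put $m=\mathbb E[J(Z+y)\mid x_S]$. We have $D_XJ^{-1}(E_Xm)=0$. By uniform continuity of $J^{-1}$, it therefore suffices to make $\|D_Xm\|_q$ smaller than a constant determined by $p,R,\beta$. Since $A\subseteq\bar S$,

$$\|D_Xm\|_q\le\|D_XE_AJ(Z+y)\|_q.\tag{4}$$

*The features.* For $0<\theta\le1$, consider the grid $\{\pm(1+\theta)^i:i\in\mathbb Z\}$. Let $\lambda_c$ be the piecewise linear hat function at grid point $c$. These functions sum to one on $\mathbb R\setminus\{0\}$, and $\lambda_c(z)\ne0$ implies $|c-z|\le\theta|z|$. The coordinates of $\Phi$ are

$$\Phi_0(z)=J(z),\qquad\Phi_c(z)=|c|^{p-1}\lambda_c(z).$$

The stated bound on $\Phi$ follows. The map is Hölder continuous on bounded intervals, and coordinates with tiny $|c|$ can be dropped during estimation, so Section A.1 applies to it.

*Separating the arguments of $J$.* For real $z,w$, let $M(z,w)=J(z+w)-J(z)-J(w)$. This function is continuous, is positively homogeneous of degree $p-1$, and vanishes on both axes. Define

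$$a_c(w)=\begin{cases}M(c,w)/|c|^{p-1}&\text{if }\theta|w|\le|c|\le|w|/\theta,\\0&\text{otherwise.}\end{cases}$$

Both the number and the size of the nonzero coefficients are bounded in terms of $p$ and $\theta$. Hence $\sum_c|a_c(w)|\le L$ for some $L=L(p,\theta)$.

Let $\omega$ be the modulus of continuity of $M$ on $[-2,2]^2$. Suppose that $|z|+|w|=1$ and $|c-z|\le\theta|z|$. Then $|M(z,w)-M(c,w)|\le\omega(\theta)$. If $c$ falls outside the range above, then $(c,w)$ is within $2\theta$ of an axis, so $|M(c,w)|\le\omega(2\theta)$. Put $\zeta=2\omega(2\theta)$. Using homogeneity and averaging with the weights $\lambda_c(z)$, we obtain for all $z,w$

$$\Big|J(z+w)-J(w)-\Phi_0(z)-\sum_ca_c(w)\Phi_c(z)\Big|\le\zeta\,(|z|+|w|)^{p-1}.$$

*Conclusion.* Substitute $z=Z$ and $w=\bar y:=E_{A\cup X}\,y$. The operators $D_X$ and $E_A$ treat $\bar y$ as a constant, so

$$\|D_XE_AJ(Z+\bar y)\|_q\le(1+L)\tau+2\zeta(2R)^{p-1}.$$

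Also $\|y-\bar y\|_p\le\tau$, so $\|J(Z+y)-J(Z+\bar y)\|_q$ tends to zero uniformly with $\tau$. Choosing first $\theta$ and then $\tau$ makes (4) as small as required. ∎

The last two lemmas find a pair of clusters that can safely be merged.

**Lemma 4.** *Suppose that $g\ne0$ and $E_Bg=0$. There is a probability vector $w$ on $B$, determined by $g$, with the following property. If $g_0$ does not depend on the coordinates in a set $Y$, then*

$$w(Y)\le\kappa\,\frac{\|g-g_0\|_p}{\|g\|_p},\qquad\kappa=9p\,2^p.$$

*Proof.* Scale so that $\|g\|_p=1$. Put $\psi(z)=\operatorname{sign}(z)|z|^{p/2}$ and $h=\psi(g)$, so that $\|h\|_2=1$. For $j\in B$, define

$$v_j=\|D_jE_{\{i\in B:\,i<j\}}h\|_2^2,\qquad w_j=v_j\Big/\sum_{i\in B}v_i.$$

The operators in this display are mutually orthogonal projections whose sum is $D_B$. Thus $\sum_jv_j=\|D_Bh\|_2^2$.

We first bound this sum from below. Checking $z\ge1/2$ and $z<1/2$ separately shows that

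$$\operatorname{sign}(z)|z|^{2/p}\ge\tfrac14-2(z-1)^2.$$

Condition on $x_{\bar B}$ and let $\mu=E_Bh$. If $\mu\ne0$, substitute $z=h/\mu$. The left side is then a multiple of $g$ and has conditional mean zero. Hence $\mu^2\le8E_B(h-\mu)^2$, which also holds if $\mu=0$. Taking expectations gives $\sum_jv_j\ge1/9$.

Now let $e=\|g-g_0\|_p$. We may assume $e\le1$. For real $a,b$, comparing signed square roots and applying the mean value theorem gives

$$|\psi(a)-\psi(b)|^2\le2p\,|a-b|\,(|a|+|a-b|)^{p-1}.$$

By Hölder's inequality, $\|h-\psi(g_0)\|_2^2\le p\,2^pe$. The projections indexed by $Y\cap B$ annihilate $\psi(g_0)$, so $\sum_{j\in Y\cap B}v_j\le p\,2^pe$. ∎

Without rescaling, $\sum_jv_j\ge\|g\|_p^p/9$. So if $\|g\|_p$ is at least inverse polynomial, we can estimate $w$ to inverse polynomial accuracy in $\ell_1$.

**Lemma 5.** *For all $R,a>0$, there is $\gamma>0$ with the following property. Let $\Psi$ be a function of $m\ge2$ independent coordinates that can be evaluated as in Section A.1. Suppose that $\Psi=\Psi_0+\nu$, where $\Psi_0$ is additive over an unknown partition into blocks, and*

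$$\|\nu\|_p\le R,\qquad\|D_i\nu\|_p\le\gamma,\qquad\|C_i\Psi\|_p\ge a\quad\text{for all }i\in[m].$$

*Then two distinct coordinates in the same block can be found in polynomial time.*

*Proof.* Rescale so that $a=1$. Put $\sigma_l=1/(8l^2)$, so that $\sum_{l\ge1}\sigma_l<1/4$. For each ordered pair $i\ne j$, maintain a vector

$$f^{ij}\in\mathcal K^{ij}=\{f\in[0,1]^m:f(i)=1,\ f(j)=0\},$$

initialized arbitrarily. Each round updates one of these vectors as follows.

*Step 1: Build a binary tree.* Every node $u$ has a center $c(u)\in[m]$, and every internal node has a vector $f_u$. The root has an arbitrary center. If $v$ is the ancestor at distance $l$ above $u$, call a coordinate $j$ *$l$-far from $u$* when

$$|f_v(j)-f_v(c(u))|\ge\sigma_l.$$

If every $j\ne c(u)$ is $l$-far for some $l$, then $u$ is a leaf. Otherwise pick $j\ne c(u)$ that is $l$-far for no $l$. Set $f_u=f^{c(u)j}$ and give $u$ two children, with centers $c(u)$ and $j$.

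Consider an internal node $v$. At the centers of its children, $f_v$ takes the values one and zero. On a downward path, the step from distance $l$ to distance $l+1$ below $v$ changes the value of $f_v$ at the center by less than $\sigma_l$. Therefore:

$$\text{the values of }f_v\text{ at centers in different subtrees of }v\text{ differ by more than }\tfrac12.\tag{5}$$

At every stage of the construction, the childless nodes thus have distinct centers. The construction ends with at most $m$ leaves, which we identify with their centers.

*Step 2: Choose a level for each leaf.* For a leaf $i$, let $B_l(i)$ contain the coordinates that are $l$-far from it, but not $l'$-far for any $l'<l$. These sets partition $[m]\setminus\{i\}$. Write $B_{<l}(i)=\bigcup_{l'<l}B_{l'}(i)$. Then

$$C_i\Psi=\sum_lg_{i,l},\qquad g_{i,l}=D_iE_{B_{<l}(i)}D_{B_l(i)}\Psi.$$

Some $l$ has $\|g_{i,l}\|_p\ge4\sigma_l$. By testing these norms at levels $2\sigma_l$, each leaf chooses an $l$ with $\|g_{i,l}\|_p\ge\sigma_l$.

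*Step 3: Find many leaves with the same choice.* Let $\mathcal I(u,l)$ be the set of leaves at distance $l-1$ below $u$ that chose $l$. We claim that some $u,l$ satisfy

$$|\mathcal I(u,l)|\ge\tfrac1{36}(4/3)^{l-1}.\tag{6}$$

Give each node the weight $(2/3)^{\text{depth}}$. The children of a node have $4/3$ times its weight in total. Hence the total weights of leaves and internal nodes satisfy $W_{\rm leaf}=1+W_{\rm int}/3$, and all nodes together weigh at most $4W_{\rm leaf}$. If (6) always failed, then

$$W_{\rm leaf}=\sum_u(2/3)^{\operatorname{depth}(u)}\sum_l(2/3)^{l-1}|\mathcal I(u,l)|<\frac{4W_{\rm leaf}}{36}\sum_{l\ge1}(8/9)^{l-1}=W_{\rm leaf},$$

a contradiction.

Fix $\mathcal I=\mathcal I(u,l)$ satisfying (6). Its leaves have depth at least $l$, so $u$ has a parent $v$. Any two of these leaves have a common ancestor at distance less than $l$. By (5), $\mathcal I\setminus\{i\}\subseteq B_{<l}(i)$ for every $i\in\mathcal I$.

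*Step 4: Derive a violated constraint.* For $i\in\mathcal I$, apply Lemma 4 to $g_{i,l}$ and $B_l(i)$ to obtain $w_i$. Replacing $\Psi$ by $\Psi_0$ in $g_{i,l}$ gives a function of the block of $i$ alone. The replacement changes $g_{i,l}$ by at most $2e_i$ in norm, where

$$e_i=\|D_iE_{\mathcal I\setminus\{i\}}\nu\|_p.$$

Thus $w_i$ puts mass at most $2\kappa e_i/\sigma_l$ outside the block of $i$.

We have $e_i\le\gamma$. Also, $e_i$ is at most the norm of the corresponding increment when the coordinates of $\mathcal I$ are averaged out one at a time. Lemma 1 and Hölder's inequality give

$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}e_i\le\min\big\{\gamma,\ 2R\,|\mathcal I|^{-1/\rho}\big\}.$$

By (6), the second bound decays exponentially in $l$. It is therefore at most $\sigma_l^2/(8\kappa)$ for all $l$ beyond a constant $l_0(p,R)$. Taking $\gamma=\sigma_{l_0}^2/(8\kappa)$ makes the minimum at most $\sigma_l^2/(8\kappa)$ for every $l$. On average, the $w_i$ then put mass at most $\sigma_l/4$ outside the block of $i$.

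Compute probability vectors $\hat w_i$ on $B_l(i)$ within $\sigma_l/4$ of $w_i$ in $\ell_1$, and define the convex function

$$\ell(f)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\sum_j\hat w_i(j)\,|f(i)-f(j)|.$$

The indicator $1_S$ of every block satisfies $\ell(1_S)\le\sigma_l/2$. In contrast, $\ell(f_v)\ge\sigma_l$ by the definition of $B_l(i)$.

*Step 5: Update.* Let $\mu=\sigma_m/2$, and let $d$ be a subgradient of $\ell$ at $f_v=f^{ij}$. It satisfies $\|d\|_2^2\le2$, and $\langle d,f^{ij}-1_S\rangle\ge\mu$ for every block $S$. Replace $f^{ij}$ by the Euclidean projection of $f^{ij}-\mu d/2$ onto $\mathcal K^{ij}$.

Suppose that $i$ and $j$ lie in different blocks. Then $\mathcal K^{ij}$ contains the indicator of the block of $i$. Each update of $f^{ij}$ reduces its squared distance to this indicator by at least $\mu^2/2$, so it is updated at most $2m/\mu^2$ times.

We return the first pair whose vector is updated more often than this. That happens within $m^2(2m/\mu^2+1)$ rounds. ∎

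### A.3 Proof of Main Result

We first suppose that $|F|\le1/\varepsilon$ and that some unknown partition $P=(S_1,\dots,S_k)$ has cost at most one. We construct, in polynomial time, a list containing a partition $P'$ with

$$\operatorname{cost}(P')\le(1+\eta)\operatorname{cost}(P)+\eta.\tag{7}$$

For the analysis, write $F_0=\Pi_PF$ and $\nu=F-F_0$, and let $r_0=\nu,r_1,\dots,r_T$ be given by (3). By (1), $\|\nu\|_p\le2k$.

**Constants.** Take $s,T$ from Lemma 2. Put $R=2^{T+3}k$ and $\beta_T=\eta/(6k)$. For $t=T-1,\dots,0$, take $\Phi_t,\tau_t$ from Lemma 3 with parameters $R$ and $\beta_{t+1}/2$, and set

$$N_t=\big(2^{p+2}R^{p-1}/\tau_t\big)^\rho,\qquad\beta_t=\min\Big\{\frac{\beta_{t+1}}2,\ \frac{\tau_t}{N_t+1}\Big\}.$$

Next set

$$N_*=(8k/\beta_0)^\rho,\qquad\alpha=\beta_0/(8N_*).$$

Finally, choose $0<\gamma<\alpha/4$ small enough for Lemma 5 with parameters $2k$ and $\alpha/2$.

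**The procedure.** A run maintains the following data.

- Sets $K_1,\dots,K_k$ of *assigned* variables, initially empty, with union $K$.
- A partition of the remaining variables into *active clusters*, initially singletons.
- A list $\mathcal R$ of clusters, and lists $\mathcal L_{t,b}$ for $0\le t<T$ and $b\in[k]$, all initially empty.

A list in a subscript denotes the union of its members. The list $\mathcal R$ determines the function

$$Z=D_{\mathcal R}F-\sum_{X\in\mathcal R}\big(\mathbb E[F\mid x_X]-\mathbb EF\big).$$

By default, a step follows the first applicable rule.

1. **Attach.** For all active $X$ and all $b$, test $\|D_XD_{K_b}E_{K\setminus K_b}F\|_p$ at level $\alpha$. If a test fires, assign that $X$ to $K_b$.
2. **Merge.** For all active $X$, test $\|C_XE_KF\|_p$ at level $\alpha$. If all tests fire, apply Lemma 5 to $E_KF$, with the active clusters as coordinates. Merge the returned pair.
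3. **Classify.** Select an active $X$ whose test in Rule 2 did not fire. For all $(t,b)$, test $\|D_XE_{\mathcal L_{t,b}}\Phi_t(Z)\|_q$ at level $\tau_t$. Select a firing test with the smallest $t$, and assign $X$ to the corresponding $K_b$. If no test fires, there is no default action.

A *hint* replaces the default action. It assigns a specified active cluster to a specified $K_b$. It may also do one of the following with that cluster:

- append it to $\mathcal R$ and empty all lists $\mathcal L_{t,b}$;
- append it to one list $\mathcal L_{t,b'}$;
- mark it as *free*.

Once $k-1$ clusters are free, the run outputs them together with the set of all other variables. Otherwise it outputs $(K_1,\dots,K_k)$ when no active cluster remains. We discard runs that get stuck, exceed the time bound of Lemma 5, or output an empty block.

Every step reduces the number of active clusters by one, so a run has at most $n$ steps. Each step has $O(n)$ possible hints. For any constant $h$, we can therefore explore all runs with at most $h$ hints in polynomial time. It remains to exhibit one such run whose output satisfies (7).

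**A good run.** All hints in this run assign clusters to their true blocks. At each step we give the first applicable hint below, and otherwise take the default action.

- **(H1)** If some active $X$ and some $b$ satisfy $X\cap S_b=\emptyset$ and $\|D_XE_{K\setminus K_b}\nu\|_p>\gamma$, assign $X$.
- **(H2)** If Rule 3 selects $X$ and $\|D_XE_{\mathcal R}\nu\|_p>\beta_0/2$, assign $X$, append it to $\mathcal R$, and empty the other lists.
- **(H3)** If Rule 3 selects $X$ and a test $(t,b)$ with $X\cap S_b=\emptyset$, assign $X$ and append it to $\mathcal L_{t,b}$.
- **(H4)** If Rule 3 selects $X$ and no test fires, assign $X$ and mark it as free.

*(a) Every cluster lies in one block, and $K_b\subseteq S_b$ for all $b$.*

Hints preserve this property. So does Rule 3, because (H3) overrides any wrong assignment.

Rules 1 and 2 are used only when (H1) does not apply. If $X\cap S_b=\emptyset$, then $D_XD_{K_b}F_0=0$. The norm tested in Rule 1 is then at most $2\gamma<\alpha/2$, so the test cannot fire.

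For Rule 2, write $E_KF=E_KF_0+E_K\nu$. Every active $X$ is disjoint from some block, so $\|D_XE_K\nu\|_p\le\gamma$. The tests give $\|C_XE_KF\|_p\ge\alpha/2$, which also forces at least two active clusters. Lemma 5 therefore returns a pair in one block.

*(b) Every cluster $X$ selected by Rule 3 satisfies $\|C_XF_0\|_p\le2\alpha$.*

Let $X\subseteq S_b$. Since $K_b\subseteq\bar X$, we have $C_XD_{K_b}=D_XD_{K_b}$. Hence

$$C_XE_{K\setminus K_b}F=C_XE_KF+D_XD_{K_b}E_{K\setminus K_b}F.$$

Both terms on the right have norm at most $\alpha$, because their tests did not fire. Applying the contraction $E_{\bar S_b}$ to the left side gives $C_X\mathbb E[F\mid x_{S_b}]=C_XF_0$.

*(c) The function $Z$ approximates $D_{\mathcal R}\nu$.*

Each hint (H2) changes $E_{\mathcal R}\nu$ by more than $\beta_0/2$. Lemma 1 gives $|\mathcal R|\le N_*$.

For a cluster $X$ inside a block, (1) implies $C_X\nu=D_X\nu$. So $C_XF=C_XF_0+D_X\nu$. Substituting this into (2) and using (b),

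$$\|Z-D_{\mathcal R}\nu\|_p\le2\alpha N_*=\beta_0/4.\tag{8}$$

In particular, $\|Z\|_p\le5k\le R$. By Lemma 2, we also have $\|r_t-Z\|_p\le R$ for all $t\le T$.

*(d) The number of hints is bounded by a constant.*

For each $b$, the sets $K\setminus K_b$ increase. A hint (H1) for this $b$ changes $E_{K\setminus K_b}\nu$ by more than $\gamma$. By Lemma 1, there are at most $k(4k/\gamma)^\rho$ hints (H1).

Between consecutive hints (H2), the function $Z$ is fixed and $\|\Phi_t(Z)\|_q\le2^pR^{p-1}$. Each addition to $\mathcal L_{t,b}$ changes $E_{\mathcal L_{t,b}}\Phi_t(Z)$ by at least $\tau_t/2$. Lemma 1 gives $|\mathcal L_{t,b}|\le N_t$.

There are at most $k-1$ hints (H4). The total is therefore at most

$$h=k(4k/\gamma)^\rho+N_*+(N_*+1)\,k\sum_{t<T}N_t+k.$$

*(e) Free clusters have little influence on the gradient steps.*

Call $X$ *$t$-quiet* if $\|D_X(r_t-Z)\|_p\le\beta_t$ for the current $Z$. We show by induction along the run that all members of $\mathcal L_{t,b}$ are $t$-quiet and disjoint from $S_b$. This holds whenever $Z$ changes, because the lists are then emptied.

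Suppose that Rule 3 selects $X\subseteq S_b$ and that neither (H1) nor (H2) applies. By (8), $r_0-Z$ is within $\beta_0/4$ of $E_{\mathcal R}\nu$. Hence $X$ is $0$-quiet.

Now suppose that $X$ is $t$-quiet and that test $(t,b)$ does not fire. Put $y=r_t-Z$, and let $A$ be the union of $\mathcal L_{t,b}$. Influence is subadditive over sets, because $D_{U\cup V}=D_U+E_UD_V$. Thus

$$\|D_{A\cup X}\,y\|_p\le(N_t+1)\beta_t\le\tau_t.$$

By Lemma 3, $X$ has influence at most $\beta_{t+1}/2$ on the $b$th summand in (3). The other summands do not depend on $x_X$. Therefore

$$\|D_X(r_{t+1}-Z)\|_p\le\beta_t+\beta_{t+1}/2\le\beta_{t+1},$$

so $X$ is $(t+1)$-quiet.

Consequently, if $t$ is the smallest index with a firing test, then $X$ is $t$-quiet. This shows that (H3) preserves the induction hypothesis. If no test fires, then $X$ is $t$-quiet for all $t\le T$. Subtracting the case $t=0$ cancels $Z$, so every free cluster satisfies

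$$\|D_X(r_0-r_t)\|_p\le2\beta_T\qquad\text{for all }t\le T.\tag{9}$$

*(f) The output satisfies (7).*

If the run outputs $(K_1,\dots,K_k)$, then this is $P$ by (a).

Otherwise it outputs a partition $P'$ consisting of free clusters $X_1,\dots,X_{k-1}$ and the remaining variables. The last block is nonempty, because the free clusters meet at most $k-1$ blocks of $P$.

By Lemma 2, choose $t\le T$ with $\|r_t\|_p\le(1+\eta)\operatorname{cost}(P)$. Put $G=F-r_t=F_0+(r_0-r_t)$. By (b) and (9),

$$\|C_{X_j}G\|_p\le2\alpha+4\beta_T\le6\beta_T.$$

For $f=G$ and the free clusters, the left side of (2) equals $G-\Pi_{P'}G$. Hence

$$\operatorname{cost}(P')\le\|r_t\|_p+\|G-\Pi_{P'}G\|_p\le(1+\eta)\operatorname{cost}(P)+6k\beta_T.$$

This is (7).

**Removing the normalization.** Now let $|F|\le1$, so that $\mathrm{OPT}\le1$. Construct the list for $F/\lambda$ for every $\lambda\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $\lambda\le2$. One of these values lies between $\max(\mathrm{OPT},\varepsilon)$ and twice that number. By (7), the combined list contains a partition of cost at most

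$$(1+\eta)\mathrm{OPT}+\eta\lambda\le(1+3\eta)\mathrm{OPT}+2\eta\varepsilon.$$

For each listed partition, estimate $\min_{t\le T}\|r_t\|_p$ within $\eta\varepsilon$, using (3) for that partition. Return the partition with the smallest estimate. By Lemma 2, its cost is at most

$$(1+\eta)\big((1+3\eta)\mathrm{OPT}+2\eta\varepsilon\big)+2\eta\varepsilon\le(1+7\eta)\mathrm{OPT}+6\eta\varepsilon.$$

Running the algorithm with $\eta/7$ in place of $\eta$ proves Theorem 2. ∎

## B Proof of Corollary 1

For $p>1$, apply Theorem 2 with both accuracy parameters equal to $\varepsilon/2$, and use $\mathrm{OPT}\le1$.

For $p=1$, write $\mathrm{OPT}_1$ for the optimum and let $G$ be an optimal additive approximation. Then $\|G\|_1\le2$. Write $G=\mathbb EG+\sum_bG_b$, where $G_b=\mathbb E[G\mid x_{S_b}]-\mathbb EG$ has $\|G_b\|_1\le4$. For any $M_0>1$,

$$\int_1^{M_0}\sum_b\Pr[|G_b|>M]\,dM\le4k.$$

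So some $M\in[1,M_0]$ satisfies $M\sum_b\Pr[|G_b|>M]\le4k/\ln M_0$.

Clip each $G_b$ to $[-M,M]$, and call the resulting additive function $G'$. Then $|F-G'|\le(k+3)M$, and

$$\|F-G'\|_1\le\mathrm{OPT}_1+\frac{4k(k+3)}{\ln M_0}.$$

Choose the constant $M_0$ so that the last term is at most $\varepsilon/3$. For $r>1$,

$$\|F-G'\|_r\le\big((k+3)M_0\big)^{1-1/r}\,\|F-G'\|_1^{1/r}.$$

As $r\downarrow1$, the right side converges to $\|F-G'\|_1$, uniformly over the bounded range of that quantity. Thus some constant $r=r(k,\varepsilon)>1$ makes the optimal cost in the $r$-norm at most $\mathrm{OPT}_1+2\varepsilon/3$.

Apply the first case to the $r$-norm with accuracy $\varepsilon/3$. Since $\|\cdot\|_1\le\|\cdot\|_r$, the returned partition has cost at most $\mathrm{OPT}_1+\varepsilon$ in the 1-norm. ∎
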